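# Representation Capacity of Sparse Deep Reactive Policies: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse deep reactive policies (S-DRPs) are neural networks wired according to the transition structure of a factored planning problem. The main theorem of Issakkimuthu, Fern, and Tadepalli (2018) states that, under additive rewards, a finite S-DRP can represent every policy that is strictly greedy for the Q-function of some base policy. We show that this statement is false, so no proof of it at full strength exists. It fails with two state variables, and it fails for a unique optimal policy with five. We give a short proof of a corrected theorem, which assumes that each variable is its own parent and that the base policy is *local*. Neither assumption can simply be dropped. For total reward over at least four steps, or infinite-horizon discounting with a factor above 1/2, we also determine exactly which dependency graphs make the original statement true.

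## Introduction

A reactive policy chooses an action without search, which makes it attractive when decisions must be fast. For problems described in RDDL, Issakkimuthu, Fern, and Tadepalli (2018), henceforth IFT, proposed reading the connections of a policy network off the problem's dynamic Bayesian network (DBN). The resulting S-DRPs have fewer parameters than fully connected networks of the same dimensions. To argue that they remain expressive, IFT state the following as their Theorem 1. The terms are defined below.

**Claim.** *If an MDP has independently additive rewards and a DBN-representable transition function, then each of its Q-representable policies is represented by some finite S-DRP.*

The published argument expands the value function in a Krylov basis and asserts that each basis function splits along the DBN. This overlooks that the base policy also carries information between variables. We show that the Claim itself is false, and then answer three questions.

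- *What can be proved instead?* The Claim holds when each variable is its own parent and the base policy is local (Theorem 1). The proof uses one ReLU identity and linearity of expectation, with no Krylov basis. Every base policy is covered if certain explicit connections are added to the network (Corollary 1).
- *For which dependency graphs is the Claim true as stated?* Under a mild condition on horizon and discount, exactly for those in which some hidden unit can see every variable that has a child (Theorem 2).
- *Does it hold for optimal policies, or for state-independent base policies?* In general it holds for neither, at any horizon of at least three (Propositions 1 and 2).

Our study concerns exact representation only. The experimental findings of IFT do not rest on the Claim.

## Related Work

Koller and Parr (1999) emphasized that value functions need not inherit the structure of a DBN. Allender et al. (2002) gave complexity-theoretic hardness results for succinctly representing optimal policies of factored MDPs with linear rewards. Our negative results concern one architecture, but they are unconditional and hold at every network size. We are not aware of an earlier counterexample to the Claim.

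The idea behind our positive result is known. Tang et al. (2022) decompose the Q-function when transitions, rewards and the policy all factor. Chen and Peng (2025) study when additive decomposition is exact, and cover an example of state-independent shared randomization. Syed and Bai (2025) find the variables on which a local Q-function depends by graph reachability. Chakraborty et al. (2026) separate influence through the dynamics from influence through the policy, and the arcs added in Corollary 1 are their closed-loop edges. Our locality condition is an instance of lumpability (Kemeny and Snell 1960).

On the network side, IFT already observed that a hidden unit sees only its influencers in the DBN, and that S-DRPs cannot compute the XOR of independent variables. Our converse is the standard lookup-table construction. The parity obstruction is due to Minsky and Papert (1969); see also Aspnes et al. (1994). We prove everything we use.

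## Factored Planning Problems

A state is a vector $s=(x_1,\dots,x_n)\in\{0,1\}^n$. We write $s_A$ for its restriction to a set $A$ of variables, and $[E]$ for the 0/1 indicator of $E$. There are finitely many actions, each available in every state. Throughout, transitions are *DBN-representable* and rewards are *independently additive*:

$$T(s,a,s')=\prod_i \Pr(x_i'\mid s_{pa(i)},a),\qquad R(s)=\sum_i R_i(x_i).$$

As in IFT, $pa(i)$ consists of the state variables that can affect the transition probability of $x_i$. The *dependency graph* has an arc $j\to i$ for each $j\in pa(i)$.

Fix a discount $\gamma\in(0,1]$ and a horizon $H$, which may be infinite if $\gamma<1$. IFT use $\gamma=1$ and $H=40$ in their experiments. For a possibly stochastic policy $\mu$, let

$$Q^\mu(s,a)=\mathbb E\Big[\sum_{0\le t<H}\gamma^tR(s_t)\Big],$$

where $s_0=s$, the first action is $a$, and later actions follow $\mu$. A policy $\pi$ is *Q-representable* via the *base policy* $\mu$ if $\pi(s)$ is the unique maximizer of $Q^\mu(s,\cdot)$ at every state.

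## Sparse Architectures for Reactive Policies

**Sparse DRPs.** An S-DRP has one input node per variable, followed by $d$ hidden layers. Each hidden layer has a group of $C$ ReLU units, with biases, for each variable. Group $i$ receives input only from the groups $j\in pa(i)$ of the preceding layer. Each action has a *score* $f_a$, an arbitrary affine function of the last of these layers, and the scores feed a softmax. We allow $d=0$, which gives a linear policy.

The network *represents* $\pi$ if $\pi(s)$ has the highest score at every state. Our constructions have no ties, and our impossibility results hold even if ties are broken by a fixed order on actions.

**What the Scores Can Be.** Let $D_i^l$ be the set of variables with a directed walk of exactly $l$ arcs to $i$. Thus $D_i^0=\{i\}$ and $D_i^{l+1}=\bigcup_{j\in pa(i)}D_j^l$.

**Lemma 1.** *The scores computable with $d$ hidden layers are exactly those of the form*

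$$f_a(s)=\sum_i f_{a,i}(s_{D_i^d}),$$

*with arbitrary real functions $f_{a,i}$. It suffices to take $C=\max_{i,\,l\le d}2^{|D_i^l|}$.*

*Proof.* By induction on $l$, group $i$ of layer $l$ depends only on $s_{D_i^l}$, so all scores have this form.

Conversely, for each assignment $w$ to $D_i^l$, let $e^l_{i,w}=[s_{D_i^l}=w]$. For $l=0$ these indicators are $x_i$ and $1-x_i$, which are affine in the input. Each later indicator is a conjunction of earlier ones, computed by one unit:

$$e^{l+1}_{i,w}=\mathrm{ReLU}\Big(1-|pa(i)|+\sum_{j\in pa(i)}e^l_{j,\,w|D_j^l}\Big).$$

Now take $f_a=\sum_{i,w}f_{a,i}(w)\,e^d_{i,w}$. □

**Lemma 2 (Minsky and Papert).** *Let $J$ be a nonempty set of variables, and possibly fix the values of some variables outside $J$. Suppose that on the remaining states $\pi$ takes one action when $s_J$ has even parity and another when it has odd parity. Then $\pi$ is not represented by scores that are sums of terms each ignoring some variable of $J$.*

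*Proof.* Call the two actions $a$ and $b$, with $a$ winning ties. Flipping an ignored variable of $J$ matches even states with odd states and leaves the term unchanged. Hence $f_b-f_a$ has the same sum over both parity classes. But it must be positive where $\pi=b$ and nonpositive where $\pi=a$. □

## Representation Capacity of S-DRPs

**A Two-Variable Counterexample.** Take $R=x_1+x_2$, $\gamma=1$ and any finite $H\ge4$. There are three actions: NOOP changes nothing, FLIP negates $x_1$, and CLEAR sets both variables to 0. Each variable is its own only parent.

Let $\mu$ play NOOP when $x_1\ne x_2$ and CLEAR otherwise. Over the $h=H-1\ge3$ steps that follow the first action, $\mu$ earns $0$ from state $00$, $2$ from state $11$, and $h$ from $01$ or $10$. The values $Q^\mu(s,a)-R(s)$ are therefore as follows.

| $x_1x_2$ | NOOP | FLIP | CLEAR | unique maximizer |
|---|---|---|---|---|
| 00 | $0$ | $h$ | $0$ | FLIP |
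| 01 | $h$ | $2$ | $0$ | NOOP |
| 10 | $h$ | $0$ | $0$ | NOOP |
| 11 | $2$ | $h$ | $0$ | FLIP |

So the XOR policy is Q-representable. Every $D_i^d$ is a singleton, so by Lemmas 1 and 2 no S-DRP represents it. **The Claim is false.**

The example also locates the error in the published argument. If $P$ is the transition matrix of $\mu$, the Krylov basis function $PR$ equals $x_1\oplus x_2$. The argument needs it to be a function of $x_1$ plus a function of $x_2$.

**The Corrected Theorem.** Let $A_i$ consist of $i$ and all its ancestors in the dependency graph. Call $\mu$ *local* if, for each $i$, the distribution of $s'_{A_i}$ after one step of $\mu$ from $s$ depends only on $s_{A_i}$.

**Theorem 1.** *Suppose that $i\in pa(i)$ for every $i$, and that $\pi$ is Q-representable via a local base policy $\mu$. Then $\pi$ is represented by an S-DRP with $n$ hidden layers and $C=\max_i2^{|A_i|}$, whose scores equal $Q^\mu$.*

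*Proof.* The set $A_i$ contains the parents of all its members. So the distribution of $(s_1)_{A_i}$ depends only on $s_{A_i}$ and the first action $a$. From then on, by locality, $(s_t)_{A_i}$ is a Markov chain. Hence the expected discounted sum of the rewards $R_i$ is a function $q_i(s_{A_i},a)$, and

$$Q^\mu(s,a)=\sum_i q_i(s_{A_i},a).$$

Self-loops let us pad any path to length $n$, so $D_i^n=A_i$. Lemma 1 now gives the network. □

This proof remains valid if the sets $pa(i)$ are enlarged by variables that have no effect, provided that the wiring and the sets $A_i$ are enlarged accordingly. We can therefore keep the hypotheses of the Claim and change the wiring instead.

**Corollary 1.** *Let $\pi$ be Q-representable via any base policy $\mu$, and let $\mu(\cdot\mid s)$ depend only on $s_O$. Add to the dependency graph all self-loops, and an arc from each variable of $O$ to each variable whose transition depends on the action. A finite S-DRP wired by this larger graph represents $\pi$.*

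*Proof.* Take the sets $A_i$ in the larger graph. The one-step distribution of $s'_{A_i}$ is $\sum_a\mu(a\mid s)\Pr(s'_{A_i}\mid s_{A_i},a)$. If no variable of $A_i$ has an action-dependent transition, $\mu$ drops out of this sum. Otherwise $O\subseteq A_i$. In both cases the sum depends only on $s_{A_i}$, so $\mu$ is local and Theorem 1 applies. □

For the uniformly random base policy we have $O=\emptyset$. Thus self-connections suffice to represent exact random rollout whenever its maximizers are unique. At the other extreme, if $\mu$ reads every variable, the construction may be a full lookup table.

**The Graphs for Which the Claim Holds.** Let $N=\bigcup_i pa(i)$ be the set of variables that have a child. We assume here that

$$\sum_{1\le t\le H-2}\gamma^t>1.\tag{1}$$

This covers $\gamma=1$ with $H\ge4$, and $H=\infty$ with $\gamma>1/2$.

**Theorem 2.** *Assume (1), and fix a directed graph $G$ on the variables. The following are equivalent.*

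*(a) The Claim holds for every MDP with dependency graph $G$.*

*(b) $N\subseteq D_i^d$ for some $i$ and some $d\ge0$.*

*(c) Every deterministic policy that depends only on $s_N$ is represented by an S-DRP wired by $G$.*

*Proof.* If (b) holds, Lemma 1 realizes the scores $[\pi(s)=a]$, which gives (c). Next, $T(s,a,\cdot)$ depends only on $s_N$ and $a$, and hence so does $Q^\mu(s,a)-R(s)$. Every Q-representable policy is thus a function of $s_N$, so (c) implies (a).

Suppose that (b) fails, so that in particular $N\neq\emptyset$. We generalize the two-variable example. Partition $N$ into possibly empty sets $B_i\subseteq pa(i)$. Let $R(s)=|s|$, the number of ones, and use three actions $0$, $1$ and CLEAR. CLEAR leads to the all-zero state, and $a\in\{0,1\}$ sets

$$x_1'=a\oplus\bigoplus_{j\in B_1}x_j,\qquad x_i'=\bigoplus_{j\in B_i}x_j\quad(i>1).$$

Call a state odd or even according to $|s|$. The successors under $0$ and $1$ differ in one bit, so one is an odd state $o$ and the other is an even state $e$. The action leading to $o$ is

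$$\pi(s)=1\oplus\bigoplus_{j\in N}x_j.$$

Every $D_i^d$ misses a variable of $N$, so by Lemmas 1 and 2 no S-DRP represents $\pi$.

Let $\mu$ follow $\pi$ at odd states and play CLEAR at even states. Let $V$ be its value over $H-1$ steps. From an even state, $\mu$ moves to the all-zero state and stays there, so $V(s)=|s|$. From an odd state, it remains in odd states and earns at least 1 per step, so $V(s)>|s|+1$ by (1). Consequently

$$V(o)>|o|+1\ge|e|=V(e)\ge0=V(0,\dots,0).$$

Since $Q^\mu(s,a)=R(s)+\gamma V(s')$, where $s'$ is the successor under $a$, the policy $\pi$ is Q-representable.

Some arcs of $G$ may have no effect in this MDP. To make its dependency graph exactly $G$, let CLEAR set each $x_i'$ to 1 independently with probability $\delta\prod_{j\in pa(i)}x_j$. Each Q-value of $\mu$ is a polynomial in $\delta$ or a uniformly convergent series of polynomials, and so is continuous. The finitely many strict inequalities defining $\pi$ thus persist for small $\delta>0$. Hence (a) fails. □

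When every variable is its own parent, (b) says that some variable has all the others as ancestors, and (c) says that S-DRPs represent every deterministic policy. So among such graphs, under (1), the Claim holds only where Q-representability is not needed at all.

**Optimal Policies.** The base policy in the two-variable example is not optimal. Requiring optimality does not save the Claim.

**Proposition 1.** *There is an MDP with five variables and two actions whose optimal policy, for every $\gamma$ and every $H\ge3$, is unique and Q-representable but is represented by no S-DRP. This remains so if all self-loops are added to the wiring.*

*Proof.* The variables are $x,y,z,u,v$, the actions are $0$ and $1$, and $R=2u+v$. Let $x'=x$, $y'=y$ and $z'=z\vee a$. If $z=0$, then $u'=1$ and $v'$ is a fair coin. If $z=1$, then $u'=[a=x]$ and $v'=[a=y]$. The expected next reward is

$$\begin{cases}5/2&\text{if }z=0,\\ 2+[x=y]&\text{if }z=1\text{ and }a=x,\\ [x\ne y]&\text{if }z=1\text{ and }a\ne x.\end{cases}$$

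Let $\pi$ play $x$ when $z=1$ and $[x=y]$ when $z=0$. There are three kinds of initial state.

- If $z=1$, then $z$ stays 1, and playing $x$ is strictly best at every step.
- If $z=0$ and $x=y$, every policy expects $5/2$ at time 1. Afterwards $\pi$ earns the maximum, 3, at every step. Starting with action 0 yields only $5/2$ at time 2.
- If $z=0$ and $x\ne y$, no step after time 0 can yield more than $5/2$ in expectation, and $\pi$ always attains this. Starting with action 1 yields at most 2 at time 2.

So $\pi$ maximizes the expected reward at every time simultaneously, even among history-dependent policies. Any other first action loses strictly at time 1 or 2. Thus $\pi$ is uniquely optimal and is Q-representable via itself.

Apart from self-loops, the arcs are $x\to u$, $y\to v$, $z\to u$ and $z\to v$. No $D_i^d$ contains both $x$ and $y$. Apply Lemmas 1 and 2 with $J=\{x,y\}$ and $z=0$. □

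**The Role of Self-Loops.** The two-variable example has all self-loops, so locality cannot be dropped from Theorem 1. The self-loops cannot be dropped either. This is a second gap in the published argument, which uses one layer to supply features for all look-ahead times.

**Proposition 2.** *For every $\gamma$ and every $H\ge3$, the Claim fails for some policy that is Q-representable via a constant, and hence local, base policy.*

*Proof.* Use six variables, actions $0$ and $1$, the reward $R=2u+v$, and the transitions

$$x'=0,\quad y'=y,\quad r'=x,\quad z'=a,\quad u'=ar,\quad v'=[z=r\oplus y].$$

Let $\mu$ always play 0. The first action $a$ affects the reward only through $u=ar$ at time 1 and $v=[a=x\oplus y]$ at time 2. Therefore

$$Q^\mu(s,1)-Q^\mu(s,0)=2\gamma r+\gamma^2\big(2(x\oplus y)-1\big),$$

and $\pi=r\vee(x\oplus y)$ is Q-representable.

If $d\le1$, no $D_i^d$ contains both $x$ and $y$, so Lemmas 1 and 2 apply with $r=0$. If $d\ge2$, no $D_i^d$ contains $r$, because the children of $r$ have no children. The scores then ignore $r$, but $\pi$ does not. □

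**Gaussian Outputs.** Theorem 2 of IFT replaces the softmax by radial basis functions, such as $\exp(-f_a^2)$. It asserts that such networks represent every *Q-distinct* policy, meaning one with $Q^\pi(s,a)\ne Q^\pi(s,\pi(s))$ whenever $a\ne\pi(s)$. For Gaussian outputs this is also false.

Let $x_1,x_2,x_3$ never change, and let $x_4'=a\in\{0,1\}$, $R=x_4$ and $H\ge2$. The policy $\pi=x_1\oplus x_2\oplus x_3$ is Q-distinct, since $Q^\pi(s,1)-Q^\pi(s,0)=\gamma$. Each $D_i^d$ has at most one element, so each $f_a$ is affine by Lemma 1. The network therefore maximizes the quadratic polynomial $-f_a^2$. Each of its monomials ignores one of $x_1,x_2,x_3$, so by Lemma 2 the network cannot represent $\pi$.
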